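\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Cubic convergence with two matrix products per loop]{Cubic Convergence to a Generalized Inverse\\ with Two Matrix Products per Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Schulz iteration uses two matrix products per loop and converges quadratically. We obtain cubic convergence (R-order three) from the same two products, for every outer generalized inverse whose initial residual has a known norm bound below one. The approximate inverse is carried as a small perturbation of another matrix and is read out once, at the end. Start and read-out take four products in all.

The efficiency index is $\sqrt3\approx1.732$. The best published value known to us for methods made of products and linear combinations is about $1.570$. Order three is optimal among two-product loops that update the residual multiplicatively. With complex scalars that depend on the tolerance, and in exact arithmetic, we also obtain order sixteen from five products, an index of about $1.741$. The upper bound $2$ is not reached. We bound the rounding errors of the cubic method for nonsingular matrices with a good initial approximation and for Moore--Penrose inverses.
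\end{abstract}

\maketitle

\section{Subject, Motivation, Earlier Work, and New Results}

\subsection{Generalized inverses by multiplication}
Generalized inverses occur in least squares problems, singular linear systems, and preconditioning \cite{BG}. Iterations that use only matrix products are a convenient way to compute them: they parallelize well, and one procedure serves many kinds of inverses. The basic question about these iterations is how much convergence a single product can deliver.

\subsection{Outer inverses and the cost model}
Let $A\in\mathbb C^{m\times n}$ and $G\in\mathbb C^{n\times m}$. We assume that the outer inverse $Z$ of $A$ with the range and null space of $G$ exists. It is the unique matrix with that range and null space such that $ZAZ=Z$. The choice $G=A^*$ gives the Moore--Penrose inverse $A^\dagger$, and $G=A^{\mathrm{ind}(A)}$ gives the Drazin inverse \cite{BG}. Put
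\[
X_0=\alpha G,\qquad B=AX_0,\qquad P=AZ,
\]
where $\alpha\ne0$ is a scalar. The matrix $ZA$ is a projector onto the range of $G$, and $P$ is a projector along the null space of $G$. Hence $ZAX_0=X_0=X_0P$ and $PB=BP=B$. Every matrix $X=X_0f(B)$, with $f$ a polynomial, therefore satisfies
\begin{equation}\label{err}
Z-X=Z(P-AX),\qquad P-AX=P(I-AX).
\end{equation}
We use the spectral norm and call $\|Z-X\|/\|Z\|$ the relative error. The standard condition on the initial approximation is
\begin{equation}\label{init}
\|P-B\|\le\eta,\qquad 0<\eta<1.
\end{equation}

A matrix product costs one unit, and linear combinations are free. No other operation is allowed. In particular, a method may not transpose its iterates or access their entries. Its scalars may depend on the loop number, the tolerance, and bounds known in advance, but not otherwise on the input.

A method has \emph{order} $p$ if it guarantees relative error $\eps$ within $\log_p\log(1/\eps)+O(1)$ loops, with $O(1)$ products outside the loops. If each loop has $\mu$ products, the \emph{efficiency index} is $p^{1/\mu}$.

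\subsection{The known iterations}
Most known methods have the form
\begin{equation}\label{classical}
X_{k+1}=X_k\,q(AX_k).
\end{equation}
The hyperpower iteration of order $p$ takes $q(t)=\sum_{j<p}(1-t)^j$. The case $p=2$ is due to Schulz \cite{Schulz}. The case $p=3$, with three products, is the most efficient one when $q$ is evaluated by Horner's rule \cite{Altman}.

Later progress came from cheaper evaluation of $q$. Pan, Soleymani and Zhao \cite{PSZ} reached order $18$ with seven products. They asked for better ratios of order to cost, with and without numerical stability, and that question is our starting point. Order $9$ with five products appears in \cite{PP}, and six-product methods appear in \cite{PKR}. Sao \cite{Sao} reports a numerically computed scheme of order $15$ with six products as the best known rate. Variable scalars were used by Pan and Schreiber \cite{PS} to shorten the initial phase, and more recently in \cite{KKRP,CT}. The paper \cite{CT} reports order six with four products and scalars computed from norms.

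A step \eqref{classical} spends one product on $AX_k$ and one on the multiplication by $X_k$. With $\mu$ products in all, $q$ has degree at most $2^{\mu-2}$, so the order is at most
\begin{equation}\label{barrier}
2^{\mu-2}+1.
\end{equation}
For example, no six-product step of this kind has index above $17^{1/6}\approx1.604$.

\subsection{New results}
We remove the multiplication by $X_k$ from the loop.
\begin{enumerate}
\item Under \eqref{init}, two products per loop give order three, with explicit real scalars (Theorem \ref{main}).
\item If the nonzero singular values of $A$ lie in $[1/\kappa,1]$ for a known $\kappa\ge2$, then $A^\dagger$ is computed to relative error $\eps$ with $2\lceil\log_3(\frac\kappa2\ln\frac4\eps)\rceil+4$ products (Theorem \ref{mp}).
\item With scalars that depend on the tolerance, orders $5$, $9$ and $16$ take three, four and five products. The last of these methods uses complex scalars (Theorem \ref{sixteen}).
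\item The orders $3$, $5$ and $9$ are optimal for their costs among loops that update $AX_k$ by one multiplication, whatever memory and scalars these loops use (Theorem \ref{lower}).
\end{enumerate}
These statements concern exact arithmetic. For the cubic method we also give two rounding error bounds, and a restarted version that is stable to first order and has index arbitrarily close to $\sqrt3$. All four orders exceed \eqref{barrier}. We do not determine the best possible index in our model, which lies between $2^{4/5}$ and $2$.

Three older ideas enter the construction. Updating $AX_k$ multiplicatively is Goldschmidt's \cite{Gold}. Saving multiplications with a small parameter comes from approximate bilinear algorithms \cite{BCRL}. Carrying a second quantity in a small perturbation is familiar from complex-step differentiation \cite{ST}. The new ingredient is Lemma \ref{key}, which multiplies such a perturbation by a matrix at no cost.

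\subsection{Organization}
Sections 2 and 3 present the algorithm and prove its convergence. Section 4 treats stopping and scaling, Section 5 efficiency and lower bounds, and Section 6 rounding errors. Section 7 gives the higher-order methods. Section 8 contains two examples, and Section 9 concludes.

\section{The Two-Product Algorithm}

Write $T_k=AX_k$ and let $q$ be quadratic. Then \eqref{classical} can be arranged as
\[
Q_k=q(T_k),\qquad T_{k+1}=T_kQ_k,\qquad X_{k+1}=X_kQ_k,
\]
with one product in each formula. We let $Q_k$ differ slightly from $q(T_k)$ and store the accumulated product $Q_0\cdots Q_{k-1}$ in the difference. The next identity updates this difference inside the product that squares $T_{k+1}$.

\begin{lem}\label{key}
Let $T$ and $Q$ commute, let $q(t)=a+bt+ct^2$, and let $s$ be a scalar. Put $T_+=TQ$. Then
\begin{multline*}
(T_+-sQ+cs^2T)(T_++sQ)+as^2Q+(bs^2-cs^3)T_+\\
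=T_+^2-s^2\,\bigl(Q-q(T)\bigr)\,Q.
\end{multline*}
\end{lem}

\begin{proof}
The product on the left equals $T_+^2-s^2Q^2+cs^2TT_++cs^3T_+$. So the left side is $T_+^2-s^2(Q^2-aQ-bT_+-cTT_+)$. Substitute $T_+=TQ$ inside the parentheses.
\end{proof}

Choose quadratics $q_k(t)=a_k+b_kt+c_kt^2$ with $c_k\ne0$, nonzero scalars $s_k$, and a nonzero scalar $\delta_0$. Start from
\begin{equation}\label{start}
T_0=B,\qquad Q_0=q_0(B)+\delta_0I,
\end{equation}
and repeat
\begin{equation}\label{loop}
\left\{
\begin{aligned}
T_{k+1}&=T_kQ_k,\\
W_{k+1}&=(T_{k+1}-s_kQ_k+c_ks_k^2T_k)(T_{k+1}+s_kQ_k)\\
&\qquad+a_ks_k^2Q_k+(b_ks_k^2-c_ks_k^3)T_{k+1},\\
Q_{k+1}&=a_{k+1}I+b_{k+1}T_{k+1}+c_{k+1}W_{k+1},\\
\delta_{k+1}&=-c_{k+1}s_k^2\,\delta_k.
\end{aligned}\right.
\end{equation}
After the last loop, read out
\begin{equation}\label{read}
Y_k=\frac{Q_k-q_k(T_k)}{\delta_k},\qquad X_k=X_0Y_k.
\end{equation}
Each of \eqref{start}, \eqref{loop} and \eqref{read} takes two products, so $X_k$ costs $2k+4$ products. Only two matrices pass from one loop to the next.

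In the simplest case, $q_k(t)=3-3t+t^2$ and $s_k=1$, the loop has constant integer coefficients:
\begin{equation}\label{simple}
\left\{
\begin{aligned}
T_{k+1}&=T_kQ_k,\\
Q_{k+1}&=(T_{k+1}-Q_k+T_k)(T_{k+1}+Q_k)+3Q_k-7T_{k+1}+3I.
\end{aligned}\right.
\end{equation}

\begin{lem}\label{inv}
The matrices $T_k$, $Q_k$, $Y_k$ are polynomials in $B$, and
\begin{equation}\label{invariants}
Y_0=I,\qquad Y_{k+1}=Y_kQ_k,\qquad T_k=BY_k=AX_k.
\end{equation}
Moreover,
\begin{equation}\label{Trec}
T_{k+1}=T_kq_k(T_k)+\delta_kT_kY_k.
\end{equation}
\end{lem}

\begin{proof}
The first claim is clear, so these matrices commute. By \eqref{start}, $Y_0=I$. Lemma \ref{key} gives
\[
Q_{k+1}-q_{k+1}(T_{k+1})=c_{k+1}(W_{k+1}-T_{k+1}^2)=-c_{k+1}s_k^2\delta_k\,Y_kQ_k,
\]
that is, $Y_{k+1}=Y_kQ_k$. Then $T_k=BY_k$ follows by induction. For \eqref{Trec}, multiply $Q_k=q_k(T_k)+\delta_kY_k$ by $T_k$.
\end{proof}

Thus $X_{k+1}=X_kQ_k$ holds exactly, although this product is never computed.

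\section{Convergence and Error Bounds}

\begin{thm}\label{main}
Assume \eqref{init}. Choose $\theta\in(\eta,1)$ and $\beta\ge(1+\|B\|)/(1-\eta)$, and put
\[
\nu=\eta/\theta,\qquad \gamma=(\nu-\nu^3)/(4\beta).
\]
Run \eqref{start}--\eqref{read} with $q_k(t)=3-3t+t^2$. Then
\begin{equation}\label{cubic}
\|Z-X_k\|\le\|Z\|\,\theta^{3^k}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] for all $k\ge0$, if $s_0=\theta^3$, $s_{k+1}=s_k^3$ and $\delta_0=\gamma s_0$;
\item[(b)] for $0\le k\le K$, if all $s_k=1$ and $\delta_0=\gamma\theta^{3^K}$.
\end{enumerate}
\end{thm}

\begin{proof}
In case (a), induction gives $|\delta_k|=\gamma s_k=\gamma\theta^{3^{k+1}}$. In case (b), $|\delta_k|=\delta_0$. So for every loop that we need,
\begin{equation}\label{small}
|\delta_k|\le\gamma\theta^{3^{k+1}}.
\end{equation}

Put $F_k=P-T_k=P(I-T_k)$. All matrices below are polynomials in $B$ and $P$, so they commute. Since $1-t(3-3t+t^2)=(1-t)^3$, equation \eqref{Trec} gives
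\[
F_{k+1}=F_k^3-\delta_kT_kY_k.
\]
Let $H=P\sum_{j\ge0}F_0^j$. From $T_k=P(I-F_k)$ with $k=0$ we get $HB=P$. Also $\|P\|\le\|B\|+\eta$, so $\|H\|\le\beta$. By \eqref{invariants},
\[
T_kY_k=T_kPY_k=T_kHBY_k=HT_k^2=H(I-F_k)^2.
\]
Hence $\|F_{k+1}\|\le\|F_k\|^3+4\beta|\delta_k|$ whenever $\|F_k\|\le1$.

We claim that $\|F_k\|\le\nu\theta^{3^k}$. For $k=0$ this is \eqref{init}. If it holds for $k$, then \eqref{small} gives
\[
\|F_{k+1}\|\le\nu^3\theta^{3^{k+1}}+(\nu-\nu^3)\theta^{3^{k+1}}=\nu\theta^{3^{k+1}}.
\]
Now \eqref{cubic} follows from \eqref{err}.
\end{proof}

Version (a) is a stationary iteration on the triple $(T,Q,s)$ and needs no tolerance in advance. Version (b) is the loop \eqref{simple}, in which the tolerance enters only through $\delta_0$.

\section{Stopping, the Initial Approximation, and Scaling}

By \eqref{cubic}, it suffices to stop when $3^k\ge\ln\eps/\ln\theta$. If $P=I$, the true residual $I-AX_k=I-T_k$ is available after every loop, so it can be tested without a read-out.

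For the Moore--Penrose inverse, the initial residual is close to one when $A$ is ill conditioned. Pan and Schreiber \cite{PS} shorten this phase by Chebyshev scaling. Since \eqref{loop} allows any quadratics, the same remedy applies here. Let $C_d$ denote the Chebyshev polynomial of degree $d$.

\begin{thm}\label{mp}
Let $A\neq0$ have all its nonzero singular values in $[1/\kappa,1]$, where $\kappa\ge2$, and let $0<\eps<1$. Put
\begin{gather*}
X_0=\frac{2A^*}{1+\kappa^{-2}},\qquad
K=\Bigl\lceil\log_3\Bigl(\frac\kappa2\ln\frac4\eps\Bigr)\Bigr\rceil,\qquad
\delta_0=\frac{\eps}{2\kappa^2\,48^K},\\
r_0=\frac{\kappa^2-1}{\kappa^2+1},\qquad
r_{k+1}=\frac{r_k^3}{4-3r_k^2},\qquad
q_k(t)=\frac{4(3-3t+t^2)-3r_k^2}{4-3r_k^2},
\end{gather*}
and $s_k=c_{k+1}^{-1/2}$. Then \eqref{start}--\eqref{read} give $\|A^\dagger-X_K\|\le\eps\|A^\dagger\|$ with $2K+4$ products.
\end{thm}

\begin{proof}
Here $|\delta_k|=\delta_0$, the matrix $B$ is Hermitian, and $P$ is the orthogonal projector onto its range. Fix a nonzero eigenvalue $\xi$ of $B$. Then $|1-\xi|\le r_0$ and $\xi\ge\kappa^{-2}$. Let $x_k$ be the corresponding eigenvalue of $I-T_k$. By \eqref{err}, it suffices to prove $|x_K|\le\eps$.

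Equations \eqref{invariants} and \eqref{Trec} give
\[
x_{k+1}=\rho_k(x_k)-\frac{\delta_k(1-x_k)^2}{\xi},\qquad
\rho_k(x)=\frac{4x^3-3r_k^2x}{4-3r_k^2}=r_{k+1}C_3(x/r_k).
\]
Let $\bar x_0=x_0$ and $\bar x_{k+1}=\rho_k(\bar x_k)$. Then $|\bar x_k|\le r_k<1$. We have $1/r_{k+1}=C_3(1/r_k)$ and $1/r_0=(w+w^{-1})/2$, where $w=(\kappa+1)/(\kappa-1)\ge e^{2/\kappa}$. Therefore
\[
r_K=1/C_{3^K}(1/r_0)\le2w^{-3^K}\le\eps/2.
\]
Put $e_k=|x_k-\bar x_k|$. On $[-2,2]$ we have $|\rho_k'|\le48$. So $e_{k+1}\le48e_k+9\kappa^2\delta_0$ as long as $e_k\le1$. By induction,
\[
e_k\le\tfrac9{47}(48^k-1)\kappa^2\delta_0\le\eps/2\qquad(k\le K).
\]
Hence $|x_K|\le r_K+e_K\le\eps$.
\end{proof}

Both products in this loop have Hermitian values. The usual saving from computing only one triangle of a Hermitian product is therefore still available.

\section{Computational Efficiency and Its Limits}

In the following table, the last column is $\mu/\log_2p$, the number of products per doubling of the number of correct digits.

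\begin{center}
\begin{tabular}{|l|cccc|}\hline
Method & Order $p$ & Products $\mu$ & Index & Per doubling\\\hline
Schulz \cite{Schulz} & 2 & 2 & 1.414 & 2.000\\
Cubic hyperpower \cite{Altman} & 3 & 3 & 1.442 & 1.893\\
Pan--Soleymani--Zhao \cite{PSZ} & 18 & 7 & 1.511 & 1.679\\
Petkovi\'c--Petkovi\'c \cite{PP} & 9 & 5 & 1.552 & 1.577\\
Sao \cite{Sao} (numerical) & 15 & 6 & 1.570 & 1.536\\\hline
Theorem \ref{main} & 3 & 2 & \textbf{1.732} & 1.262\\
Theorem \ref{sixteen} & 16 & 5 & \textbf{1.741} & 1.250\\\hline
\end{tabular}
\end{center}

\medskip
The lower bounds below follow from degree counting, in the manner of Kung \cite{Kung}. Parts (a) and (c) are standard and are included for comparison.

\begin{thm}\label{lower}
In the model of Section 1.2 the following hold.
\begin{enumerate}
\item[(a)] A method that works for all inputs satisfying \eqref{init} has index at most $2$.
\item[(b)] Suppose that each loop of such a method consists of a product $T_{k+1}=T_kQ_k$ followed by $\mu-1$ further products. Here $Q_k$ and the factors of the further products may be any linear combinations of earlier matrices. Then the order is at most $2^{\mu-1}+1$.
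\item[(c)] A method that starts from $I$, $A$, $A^*$ and attains the accuracy of Theorem \ref{mp}, for all matrices of that theorem, needs at least $\log_2(\frac\kappa3\ln\frac1\eps)$ products.
\end{enumerate}
\end{thm}

\begin{proof}
We use Chebyshev's inequality \cite{Rivlin}: if a real polynomial $g$ of degree at most $d$ is bounded by one on $[-1,1]$, then $|g(x)|\le C_d(x)$ for $x\ge1$.

Take $1\times1$ inputs $X_0=1$ and $A=t\in[1-\eta,1+\eta]$. The output is a polynomial $f(t)$, and its relative error is $|1-tf(t)|$. The real part of $1-tf(t)$ equals one at $t=0$. So if $1-tf(t)$ has degree $d$, the largest error is at least $1/C_d(1/\eta)\ge(\eta/2)^d$. After $M$ products $d\le2^M+1$, which proves (a).

For (b), let $\ell_k=\deg T_k$, and let $d_k$ be the largest degree of any matrix available before loop $k$. Then
\[
\ell_{k+1}\le\ell_k+d_k,\qquad d_{k+1}\le2^{\mu-1}(\ell_k+d_k).
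\]
So $\ell_k+d_k$ grows by a factor of at most $2^{\mu-1}+1$ per loop. The $O(1)$ products outside the loops change the final degree by a bounded factor.

For (c), take $A=t$ real with $1/\kappa\le|t|\le1$. The real even part of $1-tf(t)$ has the form $g(t^2)$, where $g(0)=1$, $\deg g\le d=2^M$, and $|g|\le\eps$ on $[\kappa^{-2},1]$. With $r_0$ and $w$ as in Section 4,
\[
1\le\eps\,C_d(1/r_0)\le\eps w^d\le\eps e^{3d/\kappa}.\qedhere
\]
\end{proof}

By (b), Theorem \ref{main} is optimal in its class. By (c), the count in Theorem \ref{mp} is asymptotically within the factor $2/\log_23\approx1.262$ of the minimum, uniformly in $\kappa$ and $\eps$. For the scaled Newton iteration of \cite{PS} this factor is $2$.

For the loop \eqref{simple}, Lemma \ref{inv} gives
\begin{equation}\label{poly}
Y_{k+1}=Y_k\bigl(q(BY_k)+(-1)^k\delta_0Y_k\bigr),\qquad q(t)=3-3t+t^2.
\end{equation}
So $Y_K$ is a polynomial in $B$ and $\delta_0$, and at $\delta_0=0$ it equals $\sum_{j<N}(I-B)^j$ with $N=3^K$. Consequently, in exact arithmetic, this Neumann sum can be approximated to any accuracy, for any square $B$, with $2\log_3N+2$ products. The count does not depend on the accuracy.

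\section{Rounding Errors and Stability}

The read-out \eqref{read} divides by a small number, and rounding destroys the commutativity used in Lemma \ref{key}. Both effects must be controlled.

We assume that each computed $T_k$, each computed $Q_k$, and the numerator in \eqref{read} differ by at most $u$ in norm from the values of their formulas at the computed operands. The errors are otherwise arbitrary. Let $\widehat Y$ denote the computed read-out. We do not include the rounding of the last product $X_0\widehat Y$, which occurs in any method.

\begin{thm}\label{round}
Let $\|I-B\|\le1/4$, $K\ge1$, and $0<K\sqrt u\le1/200$. Run $K$ loops of \eqref{simple} with $\delta_0=\sqrt u$. Then
\[
\|I-AX_0\widehat Y\|\le4^{-3^K}+150K\sqrt u .
\]
\end{thm}

\begin{proof}
Write $\delta=\sqrt u$, $\delta_k=(-1)^k\delta$ and $q(t)=3-3t+t^2$. Let $T_k,Q_k$ now denote the computed matrices, and let $E_k,E_k'$ be the errors in the two lines of \eqref{simple}. Define $R_k=I-T_k$ and $Y_k=(Q_k-q(T_k))/\delta_k$, so that $Q_k=I+R_k+R_k^2+\delta_kY_k$. With $[U,V]=UV-VU$, expanding \eqref{simple} gives
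\[
\delta_{k+1}Y_{k+1}=[T_{k+1},Q_k]-Q_k^2+T_kT_{k+1}+T_kQ_k+3Q_k-4T_{k+1}+E_k'.
\]
Substitute $T_{k+1}=T_kQ_k+E_k$ and use $[T_k,Q_k]=-\delta_k[R_k,Y_k]$. We obtain
\begin{align*}
R_{k+1}&=R_k^3-\delta_kT_kY_k-E_k,\\
Y_{k+1}&=(Y_k+[R_k,Y_k])\,Q_k+H_k/\delta_{k+1},
\end{align*}
where $H_k=[E_k,Q_k]-(3I+R_k)E_k+E_k'$.

We compare with the commuting matrices
\[
\bar R_k=(I-B)^{3^k},\qquad \bar Q_k=I+\bar R_k+\bar R_k^2,\qquad \bar Y_k=\sum_{j<3^k}(I-B)^j.
\]
They satisfy $\bar Y_{k+1}=\bar Y_k\bar Q_k$. With $\sigma_k=4^{-3^k}$, we have $\|\bar R_k\|\le\sigma_k$, $\|\bar Q_k\|\le1/(1-\sigma_k)$ and $\|\bar Y_k\|\le4/3$. Put $\Delta_k=Y_k-\bar Y_k$. We prove by induction that
\begin{equation}\label{ind}
\|R_k-\bar R_k\|\le4\delta,\qquad \|\Delta_k\|\le2.1\,(1+54k)\,\delta\qquad(k\le K).
\end{equation}
For $k=0$ the two norms are at most $u$ and $\delta$.

Assume \eqref{ind} up to $k$. Since $K\delta\le1/200$, we have $\|R_k\|\le0.3$ and $\|Y_k\|\le2$. Hence
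\[
\|Q_k-I\|\le0.4,\qquad\|Q_k-\bar Q_k\|\le8.4\,\delta,\qquad\|H_k\|\le5.1\,u.
\]
First, $\|R_{k+1}-\bar R_{k+1}\|\le0.27\cdot4\delta+2.6\,\delta+u\le4\delta$. Next, since $[\bar R_k,\bar Y_k]=0$,
\begin{align*}
\Delta_{k+1}={}&(\Delta_k+[\bar R_k,\Delta_k])\bar Q_k+[R_k-\bar R_k,Y_k]\bar Q_k\\
&+(Y_k+[R_k,Y_k])(Q_k-\bar Q_k)+H_k/\delta_{k+1}.
\end{align*}
The last three terms have norms at most $21.4\,\delta$, $26.9\,\delta$ and $5.1\,\delta$. So
\[
\|\Delta_{k+1}\|\le\frac{1+2\sigma_k}{1-\sigma_k}\|\Delta_k\|+54\,\delta .
\]
The same inequality holds for all earlier indices, and $\prod_{j\ge0}(1+2\sigma_j)/(1-\sigma_j)<2.1$. This proves \eqref{ind}.

The read-out adds an error of at most $u/\delta=\delta$, so $\|\widehat Y-\bar Y_K\|\le117K\delta$. Finally, $I-B\bar Y_K=\bar R_K$ and $\|B\|\le5/4$.
\end{proof}

Take the least $K$ with $4^{-3^K}\le\sqrt u$, and finish with one ordinary cubic step. Apart from that step's own rounding, the residual is then at most $(151K)^3u^{3/2}$, which is $o(u)$ as $u\to0$. So in this case the method needs no extra working precision.

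For ill-conditioned or rank-deficient matrices we prove a weaker bound, which does call for extra precision.

\begin{thm}\label{roundmp}
There is an absolute constant $C>1$ such that, in the setting of Theorem \ref{mp}, the condition $u\le\eps\delta_0C^{-K}$ implies
\[
\|A^\dagger-X_0\widehat Y\|\le3\eps\|A^\dagger\|.
\]
Thus $\log_2(1/u)=2\log_2(1/\eps)+O(K)$ suffices.
\end{thm}

\begin{proof}
We first bound the exact iterates, which are Hermitian. At a nonzero eigenvalue of $B$, the proof of Theorem \ref{mp} bounds $T_k$ by $3$, and hence $\delta_kY_k$ by $3\kappa^2\delta_0\le1$. On the null space of $B$ we have $T_k=0$ and $0<q_k(0)\le9$. There, by induction and \eqref{invariants}, $\delta_kY_k$ is bounded by $10^k\delta_0\le1$.

The scalars $a_k,b_k,c_k,s_k$ are bounded by $12$. So $\|T_k\|$ and $\|Q_k\|$ are bounded by an absolute constant for $k\le K$. Within distance one of these iterates, the formulas for $T_k$, $Q_k$ and the numerator in \eqref{read} have an absolute Lipschitz constant. By induction, if $C$ is large enough and $C^Ku\le1$, all computed matrices and the numerator are within $C^Ku$ of their exact values. Hence $\|\widehat Y-Y_K\|\le\eps$. Since $\|X_0\|\le2\le2\|A^\dagger\|$, the bound follows from Theorem \ref{mp}. The last statement uses $\kappa\le2\cdot3^K$.
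\end{proof}

In \cite{PSZ}, stability means that first-order perturbations of an iterate near $Z$ do not grow. As in \cite{PS,PSZ}, we obtain this property with the correction $X\mapsto XAX$. Fix $K\ge1$. Let $\widetilde X$ be the read-out after $K$ loops of \eqref{simple}, started from $X$ with $\delta_0=\delta$. Put $\Phi_\delta(X)=\widetilde XA\widetilde X$. This map costs $2K+6$ products.

\begin{thm}\label{stable}
Let $N=3^K$ and $P'=ZA$. If $X=X_0f(B)$ for a polynomial $f$, $\|P-AX\|\le\eta\le1$, and $0<|\delta|\le\eta^N$, then $\|P-A\Phi_\delta(X)\|=O(\eta^N)$. The derivative of $\Phi_\delta$ at $Z$ is
\[
\Delta\mapsto O(\delta)\,P'\Delta P+(1+O(\delta))\bigl((I-P')\Delta P+P'\Delta(I-P)\bigr),
\]
where the $O(\delta)$ terms are scalars. The implied constants depend only on $K$ and $\|P\|$.
\end{thm}

\begin{proof}
By \eqref{poly}, $\Phi_\delta(X)=X\psi(AX)$, where $\psi$ is a polynomial in $t$ and $\delta$ with $\psi(0)=0$. At $\delta=0$,
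\[
1-t\psi(t)=2(1-t)^N-(1-t)^{2N}.
\]
This gives the first claim. It also gives $\psi(1)=1+O(\delta)$ and $\psi(1)+\psi'(1)=O(\delta)$.

The derivative of $\psi$ at the projector $P$ is
\[
E\mapsto\psi'(1)PEP+\psi(1)\bigl(PE(I-P)+(I-P)EP\bigr)+\psi'(0)(I-P)E(I-P).
\]
Put $E=A\Delta$, multiply on the left by $Z=ZP$, and add $\Delta\psi(P)=\psi(1)\Delta P$.
\end{proof}

For small $\eta$, repeat $\Phi_\delta$, each time with $\delta$ equal to the $N$th power of the current residual bound. This iteration has order $3^K$. Its parameters are summable, so the products of the derivatives above stay bounded. Its index $3^{K/(2K+6)}$ tends to $\sqrt3$ as $K$ grows. The index reported in \cite{PSZ} for a stable iteration is $18^{1/8}\approx1.435$.

\section{The Most Efficient Iteration}

The multiplication by $X_k$ can also be removed from factorized methods of higher order. Call a polynomial $q$ \emph{$j$-admissible}, where $j\ge2$, if it can be evaluated with $j$ products, of which the first two are $v=t(t+h)$ and $v^2$ for some scalar $h$. For example, the polynomial of \cite{PSZ} is $5$-admissible. A step \eqref{classical} with a $j$-admissible $q$ takes $j+2$ products.

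\begin{lem}\label{remove}
Let $q$ be $j$-admissible, and let $X_0y(B)$ be the result of $K$ steps \eqref{classical}. There is a polynomial $y(t,\tau)$ with $y(t,0)=y(t)$ such that, for every scalar $\tau\ne0$, the matrix $X_0y(B,\tau)$ can be computed with $(j+1)K+4$ products.
\end{lem}

\begin{proof}
Treat $t$ and $v$ as independent inputs of the evaluation scheme. This gives a polynomial $q^*(t,v)$ with $q^*(t,t^2+ht)=q(t)$. It takes $j-1$ products, one of which is $v^2$.

Start from $T_0=B$, $V_0=B^2+hB+\tau I$ and $\delta_0=\tau$. With $s_k=\tau\delta_k$ and $\delta_{k+1}=-s_k^3\delta_k$, repeat
\begin{equation}\label{high}
\left\{
\begin{aligned}
Q_k&=q^*(T_k,V_k),\qquad T_{k+1}=T_kQ_k,\qquad M_k=s_kV_k+\tfrac12s_k^2Q_k,\\
V_{k+1}&=(T_{k+1}-M_k+s_k^3T_k)(T_{k+1}+M_k)\\
&\qquad+s_k^2V_k^2+(h+hs_k^3-\tfrac12s_k^5)T_{k+1}.
\end{aligned}\right.
\end{equation}
Since $V_k^2$ is already known, the loop has $j+1$ products. Expanding the last product gives
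\[
V_{k+1}-T_{k+1}^2-hT_{k+1}=-s_k^3(V_k-T_k^2-hT_k)Q_k+s_k^4\bigl(T_kV_k-\tfrac14Q_k^2\bigr).
\]
Define $Y_k$ by $V_k=T_k^2+hT_k+\delta_kY_k$. Then $Y_0=I$ and
\[
Y_{k+1}=Y_kQ_k-\tau\bigl(T_kV_k-\tfrac14Q_k^2\bigr).
\]
Each $\delta_k$ is, up to sign, a positive power of $\tau$. By induction, $T_k$, $Y_k$, $V_k$ and $Q_k$ are polynomials in $B$ and $\tau$. At $\tau=0$ they satisfy $Q_k=q(T_k)$, $Y_{k+1}=Y_kQ_k$ and $T_k=BY_k$, which is \eqref{classical}. The start and the read-out of $X_0Y_K$ take four products.
\end{proof}

The lemma lowers the cost of the method of \cite{PSZ} from seven products per loop to six. Smaller polynomials give a better index. Evaluation schemes of the following kinds are known: see \cite{PP,PSZ,Sastre} for degree eight, and \cite{PKR,SID,Sao} for four products. We give a proof because we need the first two products in a particular form.

\begin{lem}\label{kernels}
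Put $z=1-t$. The polynomial $1+z+\dots+z^4$ is $2$-admissible, and $1+z+\dots+z^8$ is $3$-admissible, both with real scalars. For some complex $\lambda\ne0$, the polynomial
\[
q=1+z+\dots+z^{15}+\lambda z^{16}
\]
is a coefficientwise limit of $4$-admissible polynomials.
\end{lem}

\begin{proof}
Let $x=z+\mathrm{const}$. For a suitable $h$, the first two products provide the space $\mathcal V=\mathrm{span}\{1,x,x^2,x^4\}$. Congruences below are modulo $\mathcal V$. A quartic lies in $\mathcal V$ once the shift removes its cubic term.

For a monic polynomial $g$ of degree eight, choose the shift so that
\[
g\equiv x^8+g_6x^6+g_5x^5+g_3x^3.
\]
Pick $b_1\ne b_2$ with $b_1+b_2=g_6$. Solve the nonsingular linear system $c_1+c_2=g_5$, $b_2c_1+b_1c_2=g_3$. Then
\[
g\equiv(x^4+b_1x^2+c_1x)(x^4+b_2x^2+c_2x),
\]
so $g$ is $3$-admissible.

For the last claim put $\omega=1/\lambda$, and expand
\[
\sqrt{q/\lambda}=z^8\bigl(1+\omega(z^{-1}+\dots+z^{-16})\bigr)^{1/2}
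\]
in descending powers of $z$. The coefficient of $z^{-1}$ is
\[
\sum_{i=1}^9\binom{1/2}{i}\binom{8}{i-1}\omega^i.
\]
The coefficients of $\omega$ and $\omega^9$ in this sum are nonzero, so it has a nonzero complex root. Fix that root, and let $g$ be the polynomial part of the expansion. Then $\sqrt{q/\lambda}=g+O(z^{-2})$, so $q/\lambda=g^2+r$ with $\deg r\le6$.

Compute $g$ with three products as above, and write $r\equiv r_6x^6+r_5x^5+r_3x^3$. Consider the equation
\begin{equation}\label{quad}
(g_6-\zeta r_6)(g_5-\zeta r_5)=2(g_3-\zeta r_3).
\end{equation}
After an arbitrarily small change of $r_6,r_5,r_3$, its coefficients of $\zeta^2$ and $\zeta$ are both nonzero, so it has a root $\zeta\ne0$. Put
\[
f=x^4+\tfrac12(g_6-\zeta r_6)x^2+\tfrac12(g_5-\zeta r_5)x\in\mathcal V.
\]
By \eqref{quad}, $f^2\equiv g-\zeta r$. Therefore
\[
g^2+r\equiv(g-f/\sqrt\zeta)(g+f/\sqrt\zeta)+g/\zeta,
\]
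which takes one more product.
\end{proof}

\begin{thm}\label{sixteen}
Assume \eqref{init} and exact arithmetic. For $(p,\mu)=(5,3)$, $(9,4)$ and $(16,5)$, and for $0<\eps\le1/4$, the inverse $Z$ can be computed to relative error $\eps$ with
\[
\mu\log_p\log(1/\eps)+O(1)
\]
products. The $O(1)$ term depends only on $\eta$. The scalars depend only on $\eta$, $\eps$ and a bound on $\|B\|$. They are real for $p=5,9$ and may be complex for $p=16$.
\end{thm}

\begin{proof}
Take $q$ from Lemma \ref{kernels}. Then $1-tq=z^p(1-\lambda+\lambda z)$, where we set $\lambda=0$ for $p=5,9$. So a step \eqref{classical} replaces the residual $F=P-AX$, if $\|F\|\le1$, by one of norm at most $L\|F\|^p$, where $L=|1-\lambda|+|\lambda|\geq1$.

A number of Schulz steps depending only on $\eta$ gives $L^{1/(p-1)}\|F\|\le1/2$. After $K$ further steps \eqref{classical}, $\|F\|\le2^{-p^K}$. Choose the least $K$ that makes this at most $\eps/2$.

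The final residual is $P$ minus a polynomial in $B$ whose coefficients depend continuously on those of $q$. If $p=16$, replace $q$ by a sufficiently close admissible polynomial. Then apply Lemma \ref{remove} to these $K$ steps, with $j=\mu-1$ and $\tau$ sufficiently small. Together these changes move the residual by at most $\eps/2$, uniformly for bounded $\|B\|$. Now use \eqref{err}.
\end{proof}

Up to a cyclic shift of its products, the loop \eqref{high} has the form in Theorem \ref{lower}(b). So the orders $5$ and $9$ are optimal in that class, and $16$ is within one of the upper bound. The scalars in \eqref{high} become extremely small, and we make no stability claim for this section.

\section{Numerical Examples}

The examples illustrate the formulas. We report no timing experiments.

\begin{exm}
Take $A=1/2$, $X_0=1$ and $\delta_0=10^{-3}$ in \eqref{simple}. The last row is rounded.
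\begin{center}
\begin{tabular}{|c|llll|}\hline
$k$ & $T_k$ & $Q_k$ & $3-3T_k+T_k^2$ & $X_k$\\\hline
0 & 0.5 & 1.751 & 1.75 & 1\\
1 & 0.8755 & 1.13824925 & 1.14000025 & 1.751\\
2 & 0.996537218 & 1.005467847 & 1.003474772 & 1.99307\\\hline
\end{tabular}
\end{center}
The loop computes only $T_k$ and $Q_k$. The approximation to $A^{-1}=2$ appears in the difference $Q_k-(3-3T_k+T_k^2)$, scaled by $(-1)^k10^{-3}$.
\end{exm}

\begin{exm}
Let $\kappa=10^8$ and $\eps=10^{-16}$, with $X_0$ as in Theorem \ref{mp}. In exact arithmetic, the a priori bounds call for $98$ products with the unscaled method of \cite{PSZ} and $62$ with the scaled Newton iteration of \cite{PS}. Chebyshev scaling with five-product steps of degree nine calls for $50$. Theorem \ref{mp} calls for $44$.
\end{exm}

\section{Concluding Comments}

A hyperpower step contains two products besides those that evaluate its polynomial. We have shown that the one that accumulates the inverse can be absorbed into the next squaring. This gives cubic convergence at the cost of a Schulz step. It also lowers the number of products per doubling of accuracy from about $1.54$ to $1.25$, while the lower bound is $1$.

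Two questions are left open. The first is whether the index can approach $2$ with products and linear combinations alone. The second is whether a small parameter is necessary. Our methods need either decreasing scalars or a perturbation chosen from the tolerance, and we do not know whether the index $\sqrt3$ is attainable without them.

\end{document}
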